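# Probabilistic Analysis of the Number of 1-Trees in the Held-Karp Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Held-Karp lower bound is the least cost of a convex combination of 1-trees in which every vertex has average degree 2. We ask how many 1-trees such a combination needs. For $n$ independent uniform points in the unit cube of fixed dimension $d\ge2$, we prove that there is a constant $\alpha=\alpha(d)>0$ for which the following holds almost surely for all large $n$. Every optimal combination contains at least $n^{\alpha/2}$ distinct 1-trees, whereas $n$ always suffice. For all $k\le 2^{n^\alpha-2}$, the best combination of $k$ equally weighted 1-trees has relative error $1/k$, up to a factor polylogarithmic in $k$. Both lower bounds come from a structural theorem: every fraction in $(0,1)$ with denominator at most $n^\alpha$ is the value of an edge in every optimal solution, and deviating from these values has a linear cost.

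**Key words.** Probabilistic analysis, traveling salesman problem, Held-Karp bound, 1-trees, subtour polytope.

## 1 Introduction

Held and Karp [8] showed that the subtour relaxation of the traveling salesman problem (TSP) amounts to finding the cheapest convex combination of 1-trees with all average degrees equal to 2. Goemans and Bertsimas [6] built their probabilistic analysis on this description. They proved that on $n$ uniform points in $[0,1]^d$ the bound grows like $\beta_{HK}(d)\,n^{(d-1)/d}$, in analogy with the theorem of Beardwood, Halton and Hammersley [1] for tours.

Their arguments use 1-trees in great numbers. The proof of subadditivity takes every choice of one 1-tree per subcube. The proof of monotonicity duplicates 1-trees until all weights are equal. It is natural to ask how many are really needed. A single 1-tree with all degrees 2 is a tour, and a basic solution has at most $n$ 1-trees. Since the optimal tour on random points is observed to be very close to the bound, one might expect a few to be enough.

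The closest earlier result is due to Frieze and Pegden [5], who proved that $\beta_{HK}(d)<\beta_{TSP}(d)$. In our terms, one 1-tree is not enough. Pegden and Sevekari [16] extended this separation to relaxations with comb inequalities of bounded size. Both proofs turn a tour into a cheaper half-integral solution, and neither identifies the optimum. For general costs, Boyd and Pulleyblank [2] found extreme points with unbounded denominators, and Pritchard [17] found extreme points with exponentially large ones. These examples are not geometric. In the other direction, the rounding theorem of Hershkowitz, Klein and Zenklusen [9], sharpened by Kumar and Swamy [11], implies that $k$ equally weighted 1-trees achieve relative error $O(1/k)$ in every metric.

In this paper we consider uniform points in any fixed dimension $d\ge2$ and prove that, almost surely for large $n$, an optimal combination needs polynomially many 1-trees. We also show that the worst-case rate $O(1/k)$ for equal weights is attained on these instances, up to a power of $\log k$, for every $k$ up to a stretched exponential in $n$. Finally, no fixed number of 1-trees is asymptotically optimal, even with arbitrary weights.

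The proofs rest on a configuration of $O(\log q)$ points, in a region of volume $O(\log q)$, that forces an edge to take a prescribed value $a/q$. The value is forced exactly, whatever lies outside the region. It also survives perturbations whose size does not depend on $q$, so the configuration occurs with probability $q^{-O(1)}$.

Several ingredients have precedents. Finding copies of a fixed configuration in a random sample is the method of [5]. Chains of closely spaced points appear in Papadimitriou's hardness proof [15]. Průša and Werner [18] encode arithmetic in another relaxation by additions and halvings. Our dual variables are the moats of Jünger and Pulleyblank [10]. Combining pieces with different denominators is an idea of Cunningham and Zhang, reported in [17].

Section 2 gives the formulations and the duality facts that we need. In section 3 we construct the configurations and deduce the main theorem. Section 4 treats approximation by $k$ 1-trees.

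## 2 Held-Karp lower bound with few 1-trees

Let $V$ be a set of $n\ge3$ vertices with edge costs $c$. We write $\delta(S)$ for the edges with exactly one end in $S$ and $E(S)$ for those with both ends in $S$. For a vector $x$ on the edges, $x(F)=\sum_{e\in F}x_e$ and $c(x)=\sum_e c(e)x_e$. The subtour polytope $P(V)$ consists of the vectors $x\ge0$ with

$$x(\delta(v))=2\qquad\forall v\in V,\tag{1}$$

$$x(\delta(S))\ge2\qquad\forall\,\emptyset\ne S\subsetneq V.\tag{2}$$

These constraints imply $x\le1$. The Held-Karp bound is $HK=\min\{c(x):x\in P(V)\}$.

A *1-tree* is a spanning tree on $V\setminus\{1\}$ together with two edges at vertex 1. Our results hold for every choice of this vertex. By [8], $P(V)$ is the set of convex combinations of 1-trees that satisfy (1). Writing $d_v(T)$ for the degree of $v$ in $T$, we therefore have

$$HK=\min\Big\{\sum_T\lambda_Tc(T):\ \lambda\ge0,\ \sum_T\lambda_T=1,\ \sum_T\lambda_Td_v(T)=2\ \ \forall v\ne1\Big\}.\tag{3}$$

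**Definition 1** *$\tau$ is the least number of positive weights in an optimal solution of (3). $HK_k$ is the value of (3) when at most $k$ weights may be positive. $HK_k^=$ is its value when all weights must be multiples of $1/k$.*

Clearly $HK\le HK_k\le HK_k^=$, and $HK_1$ is the length of the optimal tour. Since (3) has $n$ equations, $\tau\le n$.

Suppose that $c$ is a metric. The parsimonious property [7] states that deleting (1) does not change the optimal value. By duality there are weights $\pi_S\ge0$ on the cuts such that $HK=2\sum_S\pi_S$ and

$$D(u,v):=\sum_{S:\,uv\in\delta(S)}\pi_S\ \le\ c(uv)\qquad\forall u\ne v.$$

The function $D$ satisfies the triangle inequality. By the usual uncrossing argument, we may assume that no two cuts of positive weight cross. Every $x\ge0$ satisfying (2) obeys

$$c(x)-HK=\sum_ex_e\big(c(e)-D(e)\big)+\sum_S\pi_S\big(x(\delta(S))-2\big),\tag{4}$$

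and all terms on the right are nonnegative.

**Lemma 1** *Let $A,B\subset V$ be disjoint, $u\in A$ and $v\in B$. The cuts with $A$ on one side and $B$ on the other have total weight at least $D(u,v)-\operatorname{diam}_DA-\operatorname{diam}_DB$.*

**Proof:**

Consider the cuts of positive weight that separate $u$ from $v$. Their sides containing $u$ form a chain. Among the sides that do not contain all of $A$, the largest misses some $u'\in A$, and then so do the others. Their total weight is thus at most $D(u,u')$. The same argument applies to $B$. □

## 3 The main theorem

Fix $d\ge2$, and let $X^{(n)}$ consist of $n$ independent uniform points of $[0,1]^d$, with Euclidean costs. Logarithms are in base 2, and implied constants depend only on $d$. Fractions need not be in lowest terms.

Proposition 2 encodes a fraction in a well-conditioned system of tight cuts of a planar graph. Proposition 3 turns the graph into a point set. Proposition 4 insulates this set from the rest of the instance.

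**Proposition 2** *Let $t=a/q\in[0,1)$ with $q\ge2$. There are a graph $G$ with a distinguished vertex $g$, a vector $f\in[0,1]^{E(G)}$ and a family $\mathcal L$ of subsets of $V(G)\setminus\{g\}$ such that:*

1. *$\mathcal L$ contains all singletons other than $\{g\}$, and each vertex lies in at most three members of $\mathcal L$.*
2. *$G$ is a minor of a grid with $O(1)$ rows and $O(\log q)$ columns, and the branch set of $g$ contains the first column.*
3. *$f$ satisfies (2), with equality on $\mathcal L$, and $f_e=1-t$ for some edge $e$.*
4. *Every $h\in\mathbb R^{E(G)}$ satisfies $\|h\|_1=O\big(\sum_{S\in\mathcal L}|h(\delta(S))|\big)$.*

**Proof:**

We assemble $G$ from components joined by edges called *wires*. The *signal* of a wire $e$ is $1-f_e$. All singletons other than $\{g\}$ are put in $\mathcal L$. To *anchor* a vertex $v$, we add a new vertex $\bar v$ and edges $v\bar v$ and $\bar vg$ of value 1, and we put $\{v,\bar v\}$ in $\mathcal L$. The components are as follows.

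- A *source* is an anchored vertex with one wire, of signal 0.
- An *inverter* is an anchored vertex with two wires, of signals $z$ and $1-z$.
- An *adder* is an unanchored vertex followed by an inverter. The vertex has input wires of signals $z$ and $z'$, and its edge to the inverter has signal $1-z-z'$. The output has signal $z+z'$.
- A *house* has vertices $v_0,\dots,v_4$, of which the *roof* $v_0$ is anchored. Its edges have values
$$f_{v_0v_1}=f_{v_0v_2}=f_{v_3v_4}=\frac z2,\qquad f_{v_1v_2}=1-\frac z2,\qquad f_{v_1v_3}=f_{v_2v_4}=1.$$
It has a wire of signal $z$ at $v_0$ and wires of signal $z/2$ at $v_3$ and $v_4$. We put $\{v_1,v_3\}$, $\{v_2,v_4\}$ and $\{v_1,v_2,v_3,v_4\}$ in $\mathcal L$.

Property 1 is immediate, as is $f(\delta(S))=2$ for $S\in\mathcal L$.

A house whose wire at $v_4$ ends at $g$ is a *halver* when read from $v_0$ to $v_3$, and a *doubler* when read backwards. A *copier* is a doubler whose output enters the roof of a second house. It has two outputs, both equal to its input.

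Let $m=\lceil(\log q)/2\rceil$, and choose $j\ge0$ with $4^m/2<2^jq\le4^m$. Write

$$\gamma=1-\frac{2^jq}{4^m}=\sum_{i=1}^mb_i4^{-i},\quad b_i\in\{0,1,2,3\},\qquad K=(1-\gamma)t=\frac{2^ja}{4^m}.$$

Then $\gamma<1/2$, so $b_1\le1$, and $K\in[0,1)$ has $2m$ binary digits. We arrange the components on two horizontal rails.

The upper rail is read from left to right. It begins with a source and $2m$ preliminary stages, which produce the signal $K$ from its digits, least significant first. A digit 0 uses a halver. A digit 1 uses an inverter, a halver and an inverter, which together map $z$ to $(1+z)/2$. Next comes the *central adder*, whose output signal we call $u_0$. Then, for $i=1,\dots,m$, stage $i$ has a halver followed by $b_i$ copiers. The last wire ends at $g$.

The lower rail is read from right to left and begins with a source. For $i=m,\dots,1$, stage $i$ has $b_i$ adders followed by a halver. These adders receive the spare outputs of the copiers of stage $i$ along parallel wires called *rungs*. The lower rail ends as the second input of the central adder, and we count this wire as the leftmost rung.

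Let $u_i$ and $l_i$ be the signals on the two rails just to the right of stage $i$, and let $l_0$ be the signal of the leftmost rung. The components require

$$u_i=\frac{u_{i-1}}2,\qquad l_{i-1}=\frac{l_i+b_iu_i}2,\qquad l_m=0,\qquad u_0=K+l_0.\tag{5}$$

These equations give $l_0=\gamma u_0$, so their unique solution has $u_0=t$. Moreover $0\le l_i\le u_i=2^{-i}t$. Thus the doubled signals and the sums formed in stage $i$ are at most $\max(2,b_i+1)u_i\le t$. Hence $f\in[0,1]^{E(G)}$, and the output of the central adder has value $1-t$.

*Property 2.* Represent $g$ by a path along the top, left and bottom of a rectangle containing the rails. Anchors and wires to $g$ leave the upper rail upwards and the lower rail downwards. A house can be drawn with its wire at $v_4$ on either side of its rail, so no edges cross. There are finitely many types of stages. Each can therefore be drawn, with vertices represented by connected sets, in a grid box of one fixed size with the rails at fixed heights. We place these boxes side by side.

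*Property 3.* For $g\notin S$ we have $f(\delta(S))=2|S|-2f(E(S))$, so we must show that $f(E(S))\le|S|-1$. Summing over the blocks of $G[S]$, and using $f\le1$ for blocks that are single edges, we may assume that $G[S]$ is 2-connected with $|S|\ge3$.

If $G[S]$ contains no rung, then $S$ is the triangle, the square or the whole of a house. The values of $f(E(S))$ are $1+z/2$, $3$ and $3+z$ respectively, as required.

Otherwise $G[S]$ contains a cycle through at least two rungs. From its rightmost rung, this cycle continues to the left on both rails. It therefore passes through a roof on the upper rail and an inverter on the lower rail. Both are anchored. No vertex $\bar v$ belongs to $S$, because $\bar v$ has degree 1 in $G-g$. Hence $f(\delta(S))\ge2$.

*Property 4.* Suppose first that $h(\delta(S))=0$ for all members of $\mathcal L$ inside one component. If $\{v,v'\}\in\mathcal L$, the equations for $\{v\}$, $\{v'\}$ and $\{v,v'\}$ give $h_{vv'}=0$. Thus $h$ vanishes on both edges of each anchor and, in a house, on $v_1v_3$ and $v_2v_4$. The other equations of a house then give

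$$h_{v_0v_1}=h_{v_0v_2}=h_{v_3v_4}=-h_{v_1v_2}.$$

It follows that $h$ equals $h_{v_1v_2}$ on the wires at $v_3$ and $v_4$, and $2h_{v_1v_2}$ on the wire at $v_0$. So in every component the inputs determine $h$, and $h$ satisfies the homogeneous form of the signal relations.

Now let $h$ be arbitrary and put $\sigma=\sum_{S\in\mathcal L}|h(\delta(S))|$. Since there are finitely many types of stages, each of these linear consequences holds within a stage up to a constant times that stage's contribution to $\sigma$. The same is true of the sources and the central adder.

Each preliminary stage halves its input, up to such an error. The values $|h_e|$ in these stages therefore sum to $O(\sigma)$. Let $\hat u_i$ and $\hat l_i$ be the values of $h$ on the wires carrying $u_i$ and $l_i$. They satisfy (5) with $K=0$, up to errors whose absolute values sum to $O(\sigma)$. Summing geometric series gives

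$$\sum_i|\hat u_i-2^{-i}\hat u_0|=O(\sigma),\qquad\hat l_0=\gamma\hat u_0+O(\sigma),\qquad\hat u_0=\hat l_0+O(\sigma).$$

As $\gamma<1/2$, we get $\hat u_0=O(\sigma)$. Then $\sum_i|\hat u_i|=O(\sigma)$, and the second recursion gives $\sum_i|\hat l_i|=O(\sigma)$. The remaining edges of each stage are controlled by its inputs and its contribution to $\sigma$. □

We write $\mathbf e_1,\mathbf e_2$ for the first two coordinate vectors of $\mathbb R^d$. In the next proposition the origin is an auxiliary vertex, which will later stand for the rest of the instance.

**Proposition 3** *There is a constant $\epsilon\in(0,1/4]$ with the following property. For every fraction $r\in(0,1)$ with denominator $q$, there are a set $Y\subset\mathbb R^d\setminus\{0\}$ containing $\pm\mathbf e_2$, costs $\hat c\ge1$ and a set $F$ of edges on $Y\cup\{0\}$, and a vector $x^\circ\in P(Y\cup\{0\})$ vanishing outside $F$, such that:*

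1. *$|Y|=O(\log q)$, $\max_{y\in Y}|y|=O((\log q)^{1/d})$, and $x_e^\circ=r$ for some $e\in E(Y)$.*
2. *$\hat c(x)-\hat c(x^\circ)\ge3\epsilon\|x-x^\circ\|_1$ for all $x\in P(Y\cup\{0\})$.*
3. *For distinct $y,y'\in Y$ we have $|y-y'|\ge\hat c(yy')-\epsilon$. If $yy'\in F$, then also $|y-y'|\le\hat c(yy')+\epsilon$.*
4. *The edges of $F$ at $0$ are those to $\pm\mathbf e_2$, and they have $\hat c=1$. Every other $y\in Y$ satisfies $y_1\ge|y|/2$ and $\hat c(0y)\le1+|y|/4$.*

**Proof:**

Apply proposition 2 with $t=|2r-1|$. Let $w(u,v)\le6$ be the number of members of $\mathcal L$ that contain exactly one of $u$ and $v$. We proceed in four steps.

*Step 1: a configuration in a strip.* Draw the grid in $\mathbb Z^2$ with mesh 100, so that a node of its first column lies at $(L,0)$. The integer $L$ is chosen in step 4. For each vertex $v$ of $G$, take a spanning tree of its branch set, and let the *region* of $v$ be the $\ell_\infty$-neighborhood of radius 5 of this tree. Add the *tail* $[0,L]\times[-1,1]$ to the region of $g$.

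Each edge $e=uv$ of $G$ is represented by a grid edge. Take local coordinates in which this edge runs from $(0,0)$, in the branch set of $u$, to $(100,0)$. Add the rectangles

$$[0,50]\times[-2,1]\qquad\text{and}\qquad[51+w(u,v),100]\times[0,3]$$

to the regions of $u$ and $v$ respectively. The four points with abscissa $50$ or $51+w(u,v)$ and ordinate 0 or 1 form a 4-cycle, the *port* of $e$. We call its horizontal edges *bridges* and its vertical edges *sides*.

The regions are disjoint simple polygons. The lattice points on the boundary of the region of $v$ form a cycle $Y_v$ of unit edges, and nonconsecutive points of $Y_v$ are at distance at least $\sqrt2$. The origin lies on $Y_g$, between $(0,1)$ and $(0,-1)$. Let $F$ consist of all cycle edges and bridges. For distinct $y\in Y_u$ and $y'\in Y_v$, define

$$\hat c(yy')=1+w(u,v)+\tfrac1{20}\,\mathbf 1[yy'\notin F].$$

Then $|y-y'|\ge\hat c(yy')$, with equality on $F$. This is clear if $u=v$. If the points lie on the two rectangles of one port and do not form a bridge, their distance is at least $\sqrt{(1+w)^2+1}\ge1+w+1/20$, where $w=w(u,v)\le6$. All other pairs from different regions are more than 8 apart.

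*Step 2: the solution.* Give every cycle edge the value 1. Then, in the port of each edge $e$, subtract $f_e/2$ from both sides and put $f_e/2$ on both bridges. The resulting vector $x^\circ$ satisfies (1). It takes the values $(1-t)/2$ and $(1+t)/2$ in some port, and one of these is $r$.

To check (2), consider a cut, and let $J$ be the set of vertices $v$ whose cycle $Y_v$ it splits. If $J=\emptyset$, its value is that of a cut of $G$ under $f$. Otherwise the cycles, before modification, contribute at least $2|J|$. A cut meets a port in an even number of edges. The modification at $e$ can therefore lower its value only if both sides are cut, in which case $e\in E(J)$ and the loss is at most $f_e$. Designate one vertex of $J$, choosing $g$ if $g\in J$. Every edge of $E(J)$ meets one of the other vertices of $J$, and these have $f$-degree 2. Hence $f(E(J))\le2(|J|-1)$, and the cut has value at least 2.

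*Step 3: property 2.* Let $x$ lie in the subtour polytope of $\bigcup_vY_v$, and let $\phi$ be its total weight outside $F$. Put $Y_S=\bigcup_{v\in S}Y_v$. By (1), $x$ and $x^\circ$ have the same total weight, so

$$\Delta:=\hat c(x)-\hat c(x^\circ)=\sum_{S\in\mathcal L}\big(x(\delta(Y_S))-2\big)+\frac\phi{20}.$$

Every term is nonnegative. Let $f_e+h_e$ be the weight of $x$ on the two bridges of $e$. Then $\sum_{S\in\mathcal L}|h(\delta(S))|\le\Delta+6\phi$, and proposition 2 gives $\|h\|_1=O(\Delta)$.

A cycle edge that is not a side has an end that belongs to no port. At that end, the nonnegative deficits $1-x_e$ of the two cycle edges add up to the incident weight outside $F$. So the deviations $|x_e-x_e^\circ|$ of all edges outside the ports sum to at most $3\phi$.

In the port of $e$, equation (1) expresses the sum of the signed deviations of two adjacent edges through deviations outside the ports. The signed deviations of the two bridges sum to $h_e$. These relations determine all four deviations, and each edge outside the ports enters at most two of the degree equations. Thus $\|x-x^\circ\|_1=O(\phi+\|h\|_1)=O(\Delta)$. The constant is independent of $r$, $q$ and $L$, and this fixes $\epsilon$.

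*Step 4: coiling the strip.* The configuration lies in $[0,L+O(\log q)]\times[-B,B]$, where $B$ is a constant. Let $R\ge4B+16$ be a large constant. Define a unit-speed curve $\Gamma$ in $\mathbb R^d$ by $\Gamma(s)=s\mathbf e_1$ for $0\le s\le L$. From there, let it follow a Hamiltonian path of the grid $L\mathbf e_1+4R\{0,\dots,N\}^d$, starting in direction $\mathbf e_1$, with its corners rounded by quarter circles of radius $R$. Some $N=O((\log q)^{1/d})$ makes the curve long enough. Since nonadjacent edges of the path are at least $4R$ apart,

$$|\Gamma(s)-\Gamma(s')|\ge\tfrac12\min(|s-s'|,R).$$

Let $\nu(s)$ be the unit normal that starts as $\mathbf e_2$, is constant on straight pieces, and is carried along each arc by the rotation that traces the arc. Map the configuration into $\mathbb R^d$ by $(s,z)\mapsto\Gamma(s)+z\nu(s)$. Call the image $Y\cup\{0\}$, and carry over $\hat c$, $F$ and $x^\circ$.

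Both $\Gamma'$ and $\nu$ are $(1/R)$-Lipschitz. Distances between points with $|s-s'|\le4B+16$ therefore change by $O(1/R)$, which is at most $\epsilon$ for large $R$. All other pairs lie outside $F$, and their images are at distance at least $8>\max\hat c$. This proves property 3.

The map fixes the tail. The other points are mapped to within some distance $\rho=O((\log q)^{1/d})$ of $L\mathbf e_1$, where $\rho\ge10$ does not depend on $L$. Taking $L=\lceil3\rho\rceil$ gives property 1. Property 4 is immediate for the points $(j,\pm1)$ of the tail. For the other points,

$$y_1\ge L-\rho\ge\frac{L+\rho}2\ge\frac{|y|}2,$$

while $|y|\ge20$ and $\hat c(0y)\le5$, because $w(g,v)\le3$. □

An arbitrarily small influence from outside could destroy the denominator of an edge value. We exclude such influence by enclosing $Y$ in a shell of lattice points.

**Proposition 4** *For every fraction $r\in(0,1)$ with denominator $q$, there are a cube $Q$ of volume $O(\log q)$, a set $W\subset Q$ of $O(\log q)$ points at mutual distances at least $1/2$, and an edge $e^*\in E(W)$ with the following property. Let $V\subset\mathbb R^d$ be finite with $V\cap Q=W$, and let $c$ be a metric on $V$ that differs from the Euclidean distance by at most $\epsilon$ on every pair. Then every minimizer $x$ of $c$ on $P(V)$ has $x_{e^*}=r$.*

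**Proof:**

Take $Y$ from proposition 3, and let $e^*\in E(Y)$ satisfy $x^\circ_{e^*}=r$. Let $M$ be a large integer, to be chosen depending only on $d$. Until it is chosen, implied constants do not depend on $M$, and $o(\cdot)$ refers to $M\to\infty$, uniformly in $r$, $q$, $V$ and $c$. Put $\eta=\max(M,\max_{y\in Y}|y|)$ and

$$Q=[-3M\eta,3M\eta]^d,\qquad H=(-M\eta,2M\eta)\times(-2M\eta,2M\eta)^{d-1},$$

$$Z=\eta\mathbb Z^d\cap(Q\setminus H),\qquad W=Y\cup Z.$$

The hole $H$ is off center, so that $z_0=-M\eta\,\mathbf e_1$ is the unique point of $Z$ nearest to the origin. A *lattice edge* is a pair of points of $Z$ at distance $\eta$. Let $U=V\setminus W$. For an edge from $W$ to $U$, its *exit* is a point of $Z\cap\partial Q$ within $\sqrt d\,\eta$ of the place where the segment leaves $Q$.

Fix a minimizer $x$, and let $\pi$ and $D$ be as in section 2.

**Claim 1** *There is a vector $\tilde x\ge0$ satisfying (2), with $\tilde x\ge1/d$ on every lattice edge and $c(\tilde x)\le HK+O(M^{d-1}\eta)$.*

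Fix $y_0\in Y$. Starting from $x$, delete all edges outside $E(Y)\cup E(U)$. If a deleted edge has an end $y\in Y\setminus\{y_0\}$, add its weight to $yy_0$. If it has an end $p\in U$, add its weight to the edge from $p$ to its exit. Next, add $1/d$ to every lattice edge. Finally, add 2 to the edge $y_0z_0$, to the lattice edges in $\partial Q$ and in $\partial H$, and to the edges of one straight lattice path from $\partial H$ to $\partial Q$.

Consider a cut that splits $Z\cup\{y_0\}$. If it contains none of the edges that received weight 2, then one of its sides meets $Z\cup\{y_0\}$ only in points interior to the shell. Walking from such a point in the $2d$ coordinate directions, we find $2d$ lattice edges in the cut. Any other cut has a side $S\subset(Y\setminus\{y_0\})\cup U$, and then

$$\tilde x(\delta(S))\ge x(\delta(S\cap Y))+x(\delta(S\cap U))\ge2.$$

So (2) holds.

The weights $1/d$ and 2 cost at most $|Z|(\eta+\epsilon)+O(M^{d-1}\eta)$. For large $M$, each deleted edge $e$ costs at least $|e\cap Z|(\eta-\epsilon)/2$ more than its replacements, with one kind of exception. Indeed, an edge inside $Z$ has no replacement. An edge leaving $Y$ saves at least $(M-O(1))\eta$. An edge from $z\in Z$ to $U$ saves at least $\operatorname{dist}(z,\partial Q)-\sqrt d\,\eta-2\epsilon$.

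The exceptions are thus edges at the $O(M^{d-1})$ points of $Z$ within $(\sqrt d+2)\eta$ of $\partial Q$, and they fall short by $O(\eta)$ per unit of weight. By (1), the total saving is at least $|Z|(\eta-\epsilon)-O(M^{d-1}\eta)$. Since $|Z|=O(M^d)$ and $\eta\ge M$, the claim follows.

**Claim 2** $\operatorname{diam}_DZ=o(M\eta)$.

The shell $Q\setminus H$ is a union of $2d$ slabs, one along each facet of $Q$, with all side lengths at least $M\eta$. Let $s=\lceil M^{1-1/d}\rceil$, and let $u,v\in Z$ be distinct points of one slab on a line parallel to an axis. The slab contains $s^{d-1}$ disjoint parallel lattice paths joining two sets $A\ni u$ and $B\ni v$ of diameter $O(s\eta)$. A cut that separates $A$ from $B$ has $\tilde x$-value at least $s^{d-1}/d$. Applying (4) to $\tilde x$, and using lemma 1, we obtain for large $M$

$$\big(D(u,v)-O(s\eta)\big)\Big(\frac{s^{d-1}}d-2\Big)\le O(M^{d-1}\eta).$$

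As $M^{d-1}\le s^d$, this gives $D(u,v)=O(s\eta)$. Any two points of $Z$ are linked by at most $3d$ such steps, which proves the claim.

**Claim 3** *If $y\in Y$, $p\notin Y$ and $x_{yp}>0$, then $p\in Z$ and $|p-z_0|=o(M\eta)$. Moreover, $x(\delta(Y))=2$.*

By (4), $c(yp)=D(y,p)$. By claim 2, every $z\in Z$ satisfies

$$D(y,z)\le c(yz_0)+\operatorname{diam}_DZ\le(1+o(1))M\eta.$$

If $p\in U$ and $z$ is the exit of $yp$, then

$$D(y,p)\le D(y,z)+c(zp)\le c(yp)-(2-o(1))M\eta,$$

a contradiction. Hence $p\in Z$ and $|p|\le(1+o(1))M\eta$. Since $p\notin H$, this forces $p_1\le-M\eta$, and so $|p-z_0|=o(M\eta)$.

For such an edge $D(y,p)\ge(M-2)\eta$, whereas $\operatorname{diam}_DY\le3\eta$. By lemma 1 and claim 2, some cut of positive weight separates $Y$ from $Z$. This cut has $x$-value 2 by (4), and it contains every edge of $\delta(Y)$ on which $x$ is positive. The claim follows.

We can now determine $x$ on $E(Y)$. Contracting $V\setminus Y$ to the origin turns $x$ into a vector $\bar x\in P(Y\cup\{0\})$. Define $x'$ to equal $x^\circ$ on $E(Y)$ and $x$ on $E(V\setminus Y)$. On $\delta(Y)$, keep the weight of $x$ that ends at $\pm\mathbf e_2$. Redirect the remaining weight to these two points, without changing its outer ends, so that each receives a total of 1. This is possible because $\bar x\le1$ and $x(\delta(Y))=2$.

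The vector $x'$ satisfies (1). A cut that does not split $Y$ has the same value as under $x$. A cut that does not split $V\setminus Y$ has the value of a cut under $x^\circ$. For any other cut, submodularity gives

$$x'(\delta(S))\ge x'(\delta(S\cap Y))+x'(\delta(S\cup Y))-x'(\delta(Y))\ge2.$$

Thus $x'\in P(V)$.

For $p$ as in claim 3, the gradient of $y\mapsto|y-p|$ on the ball $|y|\le\eta$ is $\mathbf e_1+o(1)$. We choose $M$ large enough for the claims to hold and for

$$\big|\,|y-p|-|p|-y_1\big|\le\epsilon|y|\qquad\forall y\in Y.\tag{6}$$

For each such $p$, subtract $|p|-1$ from the costs of all edges between $p$ and $Y$. This does not affect $c(x)-c(x')$.

Let $e$ be an edge on which $x$ and $x'$ differ, and let $\bar e$ be its image under the contraction. By (6) and properties 3 and 4 of proposition 3, the new cost of $e$ is within $2\epsilon$ of $\hat c(\bar e)$ if $\bar e\in F$. If $\bar e\notin F$, it is at least $\hat c(\bar e)-2\epsilon$, and $x'_e=0$. Edges with the same image change in the same direction, so $\|x-x'\|_1=\|\bar x-x^\circ\|_1$. Therefore

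$$0\ge c(x)-c(x')\ge\hat c(\bar x)-\hat c(x^\circ)-2\epsilon\|\bar x-x^\circ\|_1\ge\epsilon\|\bar x-x^\circ\|_1.$$

Hence $\bar x=x^\circ$ and $x_{e^*}=r$. Since $M$ depends only on $d$, the stated bounds on $Q$ and $W$ follow from proposition 3. □

We now find these configurations in the random sample.

**Theorem 5** *For every $d\ge2$ there are constants $\alpha,\theta,C>0$ such that, almost surely, the following holds for all large $n$. For every fraction $r\in(0,1)$ with denominator $q\le n^\alpha$, there is a set $E_r$ of at least $nq^{-C}$ edges such that*

$$c(x)-HK(X^{(n)})\ \ge\ \theta\,n^{-1/d}\sum_{e\in E_r}|x_e-r|\qquad\forall x\in P(X^{(n)}).\tag{7}$$

*In particular, every optimal solution equals $r$ on $E_r$.*

**Proof:**

Scale the unit cube to have volume $n$, and put $\theta=\epsilon/8$. Fix $r$ with $q\le n$, and take $Q$ and $W$ from proposition 4. Enlarge $Q$ by 1 on every side, to a cube of volume $v=O(\log q)$. For large $n$ we can pack at least $n/(2^dv)$ disjoint translates of this cube. Call a translate *good* if it contains exactly one sample point within $\theta$ of each point of its copy of $W$, and no other sample point.

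Let $\omega$ be the volume of a ball of radius $\theta$, and let $j=|W|$. For large $n$, a translate is good with probability

$$\frac{n!}{(n-j)!}\Big(\frac\omega n\Big)^j\Big(1-\frac vn\Big)^{n-j}\ge\Big(\frac\omega2\Big)^je^{-2v}.$$

The expected number of good translates is thus at least $2nq^{-C}$ for some constant $C\ge1$. Moving one sample point changes their number by at most 2. By the bounded differences inequality [13], there are fewer than $nq^{-C}$ with probability at most $\exp(-nq^{-2C}/2)$.

Set $\alpha=1/(4C)$. The probability that this happens for some fraction with $q\le n^\alpha$ is at most $n\,e^{-\sqrt n/2}$, which is summable. By the Borel-Cantelli lemma, it remains to prove (7) when $E_r$ consists of the copies of $e^*$ in the good translates.

Given $x$, define

$$c'(e)=c(e)+3\theta-\theta\operatorname{sign}(x_e-r)\,\mathbf 1[e\in E_r].$$

The added terms lie in $[2\theta,4\theta]$, so $c'$ is a metric. Let $x'$ minimize $c'$ on the subtour polytope. Identify the points of one good translate with their ideal positions. Then $c'$ differs from the Euclidean distance by at most $6\theta\le\epsilon$, so proposition 4 applies. Doing this for each good translate shows that $x'=r$ on $E_r$. Since $x$ and $x'$ both have total weight $n$,

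$$0\le c'(x)-c'(x')=c(x)-c(x')-\theta\sum_{e\in E_r}|x_e-r|.$$

We obtain (7) by using $c(x')\ge HK$ and scaling back. □

From now on $\alpha$ is the constant of theorem 5. The main theorem follows from that result and the classical inequality (see [14])

$$\operatorname{lcm}(1,\dots,N)\ge2^{N-1}.\tag{8}$$

**Theorem 6** *For every $d\ge2$, almost surely for all large $n$,*

$$n^{\alpha/2}\le\tau(X^{(n)})\le n.$$

*Moreover, an optimal combination of equally weighted 1-trees has at least $2^{n^\alpha-2}$ members, counted with multiplicity.*

**Proof:**

By theorem 5, the edge vector of any optimal solution of (3) takes the value $1/q$ for every $2\le q\le n^\alpha$. By (8), any common denominator of its weights is therefore at least $2^{n^\alpha-2}$. This proves the second statement.

Restrict (3) to the $\tau$ 1-trees of a smallest optimal combination, and take a basic optimal solution of the restricted program. It is also optimal for (3). Its nonzero weights solve a nonsingular integer system of order at most $\tau\le n$, with entries at most $n$. By Cramer's rule, they have a common denominator of at most $\tau!\,n^\tau\le n^{2\tau}$. Hence $\tau\ge(n^\alpha-2)/(2\log n)$, which exceeds $n^{\alpha/2}$ for large $n$. □

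The same argument gives a deterministic statement. Apply proposition 4 with $r=1/q$ and $\log q$ a small multiple of $n$, and add points outside $Q$ to reach a total of $n$. The resulting set has $\tau=\Omega(n/\log n)$. Thus the bound $\tau\le n$ is tight up to a logarithmic factor for worst-case point sets in the plane.

## 4 Approximation of the Held-Karp lower bound by k 1-trees

Inequality (7) also measures the cost of using too few 1-trees. For equal weights it determines the rate of convergence up to a power of $\log k$, however divisible $k$ may be.

**Theorem 7** *For every $d\ge2$ there is a constant $C_1$ such that, almost surely for all large $n$,*

$$\frac1{k\,(2+\log k)^{C_1}}\le\frac{HK_k^=(X^{(n)})}{HK(X^{(n)})}-1\le\frac6k\qquad\text{for all }1\le k\le2^{n^\alpha-2},\tag{9}$$

$$2^{-C_1k}\le\frac{HK_k(X^{(n)})}{HK(X^{(n)})}-1\le\frac6k\qquad\text{for all }1\le k\le\alpha\log n-1.\tag{10}$$

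**Proof:**

Any $n$ points of the unit cube have a tour of length $O(n^{(d-1)/d})$ [4]. Theorem 5 therefore gives a constant $C_2$ with the following property. If $r\in(0,1)$ has denominator $q\le n^\alpha$, and every coordinate of $x\in P(X^{(n)})$ is at distance at least $\zeta$ from $r$, then

$$\frac{c(x)}{HK}-1\ge\zeta q^{-C_2}.\tag{11}$$

For (9), let $q$ be the least positive integer that does not divide $k$. By (8), $2^{q-2}\le k$, so $q\le2+\log k\le n^\alpha$. Every multiple of $1/k$ is at distance at least $1/(kq)$ from $1/q$. The lower bound follows from (11).

For (10), the coordinates of a combination of at most $k$ 1-trees are subset sums of its weights, so they take at most $2^k$ values. There are more than $2^k$ fractions in $(0,1)$ with denominator $q=2^{k+1}\le n^\alpha$. One of them is at distance at least $1/(2q)$ from all these values, and we apply (11) again.

The upper bounds hold in every metric and follow from known results. By [9, Theorem 1.3], there is a $j$-edge-connected spanning multigraph whose cost is at most $1+10/j$ times the least cost of a vector $x\ge0$ with all cuts of value at least $j$. For $j=2k$, this multigraph costs at most $(k+5)HK$. Every even set of vertices has a perfect matching of cost at most $HK/2$ [19]. Adding such a matching on the vertices of odd degree makes all degrees even.

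Lovász's splitting theorem [12] states that, at a vertex of even positive degree, some two edges can be replaced by their shortcut while preserving $j$-edge-connectivity among the other vertices, provided $j\ge2$. Apply it as long as some degree exceeds $2k$, discarding loops. We obtain a $2k$-regular, $2k$-edge-connected multigraph of cost at most $(k+6)HK$. Its multiplicity vector $z$ satisfies $z/k\in P(V)$.

The 1-trees are the bases of a matroid, and $z/k$ is a convex combination of them. Hence $z(A)\le k\operatorname{rank}(A)$ for every set $A$ of edges. By Edmonds' partition theorem [3], the multigraph splits into $k$ independent sets. As it has $kn$ edges, all of these are 1-trees. Thus $HK_k\le HK_k^=\le(1+6/k)HK$. □

The case $k=1$ is the separation $\beta_{HK}(d)<\beta_{TSP}(d)$ of [5]. By (10), an asymptotic gap remains for every fixed number of 1-trees.

## 5 Concluding remarks

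On uniform random points, the Held-Karp bound needs polynomially many 1-trees to be attained. With equal weights, it needs $\varepsilon^{-1+o(1)}$ of them to be approached within relative error $\varepsilon$, when $n\to\infty$ first and then $\varepsilon\to0$. The exponent $\alpha$ given by our construction is extremely small, so these results make no prediction for instances of practical size.

Two questions remain open. The first is the true exponent of $\tau(X^{(n)})$. The second is the rate of convergence with arbitrary weights, where (10) leaves a gap between $2^{-O(k)}$ and $O(1/k)$.
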